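# Limits of Schrödinger's estimation paradigm: hiding foul play in De Moivre's martingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldesoukey and Georgiou extended Schrödinger's bridge problem to stopping-time marginals, and used it to infer foul play in a betting game from the times at which players win or are ruined. We bound what any method can learn from such data when the odds are time-invariant. Let players enter with $a$ tokens and leave at $0$ or $M$ tokens, and let everyone who holds at most $r$ tokens lose with certainty. For $r\le a/60$, we construct odds for the other bets that bring the marginals within $Ce^{-ca/\sqrt r}$ of those of the fair game in total variation, for every cap $M$ and every observation window. If also $r\ge40$ and the window has at least $10^4a\sqrt r$ rounds, the exponent is optimal up to a constant factor, and $\exp(\Theta(a/\sqrt r))$ players are necessary and sufficient to expose the fraud. To exclude every rigging of a fixed size, over at least $2M$ rounds, takes $\exp(\Theta(M))$ players if $\gcd(a,M)=1$ and is impossible otherwise. For every initial distribution, deciding whom the rigged odds favor can take exponentially many players.

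## I. Introduction

De Moivre computed the law of the duration of a game of chance from its odds. Schrödinger [1] later posed a question in the opposite direction: given observed marginals, which law on paths most likely produced them? Eldesoukey and Georgiou [2] joined the two. They solved Schrödinger's problem for first-arrival marginals on a graph, and their motivating application is to find foul play in De Moivre's game from the recorded times of wins and ruins.

We ask how far this kind of inference can be improved. A house that changes its odds from round to round can cheat while reproducing the fair marginals exactly (Section VII). We therefore make the assumption most favorable to the observer, that the odds depend only on the player's current wealth.

Recovery of a process from its exit times has been studied for diffusions [3] and for walks on trees [4]. For a common initial wealth it is close to the three-spectra problem for Jacobi matrices, where common eigenvalues cause non-uniqueness [5]. Exponential instability is familiar in inverse problems from Mandache's counting argument [6], [7]. That argument yields *some* pair of nearly indistinguishable models. Here one model must be the fair game and the other must contain a prescribed fraud. We know of no earlier bound for this question.

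In the present work, the main example is the crudest fraud, in which the house simply collects a player's last $r$ tokens. For players who enter with $a$ tokens, $40\le r\le a/60$, and a sufficiently long window, we show that the number of players needed to expose it is

$$\exp\big(\Theta(a/\sqrt r)\big),$$

uniformly in the cap $M$. Even when a sixtieth of the initial wealth is taken in this way, $\exp(\Omega(\sqrt a))$ records are needed.

Several tools are borrowed. The spectral description of random walks is due to Karlin and McGregor [8], and the passage from Szegő's recursion to a three-term recursion is that of Delsarte and Genin [9]. Bounding the coefficients of a power series by its size near $z=1$ follows Borwein, Erdélyi and Kós [10] and the work on trace reconstruction [11], [12]. Counting eigenvalues with a Fejér kernel is in the spirit of Erdős and Turán [13].

Section II formulates the problem and Section III collects preliminaries. Section IV builds the rigged game, and Section V proves that its exponent is optimal. Section VI treats general riggings and general initial distributions. Examples and open questions follow in Sections VII and VIII.

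## II. De Moivre's Martingale with Rigged Odds

A *game* is a vector $p\in[0,1]^{M-1}$. A player with $x$ tokens gains one with probability $p_x$ and loses one with probability $q_x=1-p_x$. Play stops at the first time $T$ at which the wealth is $0$ or $M$. The fair game has $p_x=1/2$ for all $x$, and we mark quantities that refer to it by $^\circ$. A game has a *slide of length $r$* if $p_1=\dots=p_r=0$.

The initial distribution $\hat\mu_0$ is known. When $\hat\mu_0=\delta_a$, we call $a$ the *common stake*. A player's *record* over the window $[1,t]$ is the side and time of exit, or the fact that $T>t$. Its law is given by the marginals $\nu^{\rm ruin},\nu^{\rm win}$ of [2].

Let $d_t(p,p')$ be the total variation distance between the laws of the record in two games, and put $d_t(p)=d_t(p,p^\circ)$. This is nondecreasing in $t\le\infty$.

**Problem II.1.** Given a class of games, find the least $N$ such that a test on $N$ independent records separates the fair game from every game in the class, with both error probabilities at most $1/3$. □

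Total variation is subadditive over independent samples. Hence, for every $p$ in the class,

$$N\ge 1/(3d_t(p)).\tag{1}$$

## III. Notation and Rudiments on Generating Functions

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

Let $\Pi$ be the transition matrix on $\{1,\dots,M-1\}$. Let $J$ be the symmetric tridiagonal matrix with zero diagonal and $J(x,x+1)=\sqrt{p_xq_{x+1}}$. Corresponding diagonal blocks of $\Pi$ and $J$ have the same characteristic polynomial, with zeros in $[-1,1]$. The polynomial $D_x$ of the block on $\{1,\dots,x\}$ satisfies

$$D_0=1,\qquad D_1=\lambda,\qquad D_{x+1}=\lambda D_x-p_xq_{x+1}D_{x-1}.$$

For a common stake $a$, let $J_L$ and $J_R$ be the blocks on the levels below and above $a$. Write $D_L,D_R,D$ for the characteristic polynomials of $J_L,J_R,J$. With $\lambda=1/w$, Cramer's rule gives

$$\sum_\tau\nu^{\rm ruin}(\tau)w^\tau=q_1\cdots q_a\frac{D_R(\lambda)}{D(\lambda)},\qquad \sum_\tau\nu^{\rm win}(\tau)w^\tau=p_a\cdots p_{M-1}\frac{D_L(\lambda)}{D(\lambda)}.\tag{2}$$

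We write $\lambda=(z+z^{-1})/2$ with $|z|<1$, and set $\zeta=z^2$. By the parallelogram law,

$$|w|<1\iff|1+\zeta|>2|z|\iff|1-\zeta|<\sqrt2\,(1-|\zeta|).\tag{3}$$

Suppose that, for both exits, the generating functions of two games differ by at most $\varepsilon$ on $|w|<1$. Then each coefficient differs by at most $\varepsilon$. So for any integer $t_0\geq 1$, with the probability taken in either game,

$$d_\infty\le2t_0\varepsilon+\Pr(T>t_0).\tag{4}$$

## IV. Building the Rigged Game

### A. Games from Polynomials

We use the Schur–Cohn theorem [14, Sec. 1.7] in the following form. A real polynomial $R$ of degree at most $m$, with $R(0)=1$ and no zeros in $|\zeta|\le1$, equals $R_m$ for a recursion

$$R_0=1,\qquad R_j(\zeta)=R_{j-1}(\zeta)+\alpha_j\zeta^jR_{j-1}(1/\zeta),\qquad \alpha_j\in(-1,1).$$

An *excursion* is the play that starts at $a-1$ and ends on reaching $0$ or $a$. Let $E_0(w)$ and $E_a(w)$ be the generating functions of its duration on these two events.

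**Proposition IV.1.** Let $R$ be a real polynomial of degree at most $m$ with no zeros in $|\zeta|\le1$. Suppose $n:=r+m\le a-2$, and put

$$A(\zeta)=\Big(\frac{1+\zeta}2\Big)^rR(\zeta),\qquad B=\frac{A(1/\zeta)}{A(\zeta)},\qquad L=\frac{A(1)}{A(\zeta)}.$$

Then $|\zeta^nB|\le1$ in the unit disc. Moreover, there is a game with a slide of length $r$, fair at all levels above $n$, for which

$$E_a=z\,\frac{1-\zeta^{a-1}B}{1-\zeta^aB},\qquad E_0=\frac{z^{a-1}(1-\zeta)L}{1-\zeta^aB}.\tag{5}$$

The fair game corresponds to $B=L=1$. □

*Proof.* The function $\zeta^nB=\zeta^mR(1/\zeta)/R(\zeta)$ is analytic in the disc and unimodular on the circle. This gives the first claim.

Apply the Schur–Cohn theorem to $R/R(0)$. Define the game through $\gamma_x=q_x-p_x$, taking $\gamma_x=1$ for $x\le r$, $\gamma_{r+j}=\alpha_j$ for $1\le j\le m$, and $\gamma_x=0$ for $x>n$. Let

$$A_0=1,\qquad A_x(\zeta)=A_{x-1}(\zeta)+\gamma_x\zeta^xA_{x-1}(1/\zeta).$$

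Then $A_r=(1+\zeta)^r$ and $A_{r+j}=(1+\zeta)^rR_j$. For $x\ge n$, $A_x$ is therefore a fixed multiple of $A$. Also $A_x(1)=2^xq_1\cdots q_x$.

Put

$$S_x=z^{-x-1}A_x(z^2)-z^{x+1}A_x(z^{-2}),\qquad W_x=z^{-x}A_x(z^2)-z^xA_x(z^{-2}).$$

Substituting the recursion gives

$$W_x=(1-\gamma_x)S_{x-1},\qquad S_{x+1}=2\lambda S_x-(1+\gamma_{x+1})W_x.$$

Thus $S_{x+1}=2\lambda S_x-4p_xq_{x+1}S_{x-1}$. Since $S_0=z^{-1}-z$ and $S_1=2\lambda S_0$, we obtain $S_x=2^x(z^{-1}-z)D_x$.

Formula (2), with cap $a$ and stake $a-1$, now reads $E_a=S_{a-2}/S_{a-1}$ and $E_0=A_{a-1}(1)(z^{-1}-z)/S_{a-1}$. This is (5). ∎

### B. A Flat Polynomial with a Multiple Zero

We now need a polynomial $A$ that has an $r$-fold zero at $-1$, has no other zero in the closed disc, and is nearly constant near $1$.

**Proposition IV.2.** Let $r\ge1$ and $s\ge6$ be integers. Put $\eta=r^{-1/2}$, $\kappa=s\sqrt r$ and $\delta=5r\,2^{-\kappa/2}$, and assume $\delta\le1/4$. There is a real polynomial $R$ of degree at most $4sr$ such that $|R|\ge1/2$ on $|\zeta|\le1$ and

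$$\Big|\Big(\frac{1+\zeta}2\Big)^rR(\zeta)-1\Big|\le\delta\quad\text{for }|1-\zeta|\le\eta/3.\qquad\square$$

*Proof.* Let $K=\lfloor\kappa/2\rfloor$, so that $K\eta\le s/2$. Define

$$f(\zeta)=\Big(\frac{1-\zeta}2\Big)^s\Big(\frac{(1+\eta)(1-\zeta)}{1+2\eta-\zeta}\Big)^K,\qquad\Phi(\zeta)=\Big(\frac{2(1-f(\zeta))}{1+\zeta}\Big)^r.$$

Since $f(-1)=1$, the only finite pole of $\Phi$ is $1+2\eta$. We take $R$ to be the Taylor polynomial of $\Phi$ at $0$ of degree $4sr$.

*Step 1: $|\Phi|\ge1$ on the closed disc.* With $v=(1+\zeta)/(1-\zeta)$ and $\beta=\eta/(1+\eta)$,

$$f=(1+v)^{-s}(1+\beta v)^{-K}.$$

In the open disc $\operatorname{Re}v>0$, so $|f|<1$ and $\Phi\ne0$. By the minimum modulus principle and symmetry, it suffices to treat $v=iy$ with $y>0$.

Put $\psi=\arctan y$. Then $|1+\zeta|/2=\sin\psi$, so we need $|1-f|\ge\sin\psi$. The argument of $1/f$ is

$$\vartheta=s\arctan y+K\arctan\beta y\in[\psi,\,3sy/2].$$

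If $\vartheta\le3\pi/2$, the ray from $0$ through $f$ has distance at least $\sin\psi$ from $1$. Otherwise $y>\pi/s$, so $(s/2-1)y\ge1$. Bernoulli's inequality then gives

$$\frac1{|f|}\ge(1+y^2)^{s/2}\ge(1+y^2)(1+y)\ge\frac{1+\sin\psi}{\cos^2\psi}=\frac1{1-\sin\psi}.$$

In both cases $|1-f|\ge\sin\psi$.

*Step 2: truncation.* On the line $\operatorname{Re}\xi=1+\eta$ we have $|1-\xi|=|1+2\eta-\xi|$. Hence $|f(\xi)|\le2^{-s}e^{s/2}|1-\xi|^s\le|1-\xi|^s$, and

$$1+|f(\xi)|\le(1+|1-\xi|^2)^{s/2}\le|\xi|^s.$$

As $|1+\xi|\ge2$, we get $|\Phi(\xi)|\le|\xi|^{sr}$ on the line.

At infinity $\Phi=O(|\xi|^{(s-1)r})$. So for $j>sr$, Cauchy's integral for the $j$th Taylor coefficient can be moved to the line:

$$|\Phi_j|\le\frac1{2\pi}\int|\xi|^{sr-j-1}|d\xi|\le(1+\eta)^{sr-j}.$$

For $|\zeta|\le1+\eta/3\le\sqrt{1+\eta}$, summing the tail and using $1+\eta\ge2^\eta$ gives

$$|\Phi-R|\le\frac{(1+\eta)^{-sr}}{\sqrt{1+\eta}-1}\le3\sqrt r\,2^{-\kappa}\le\frac14.\tag{6}$$

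With Step 1, this shows $|R|\ge1/2$ on the closed disc.

*Step 3: flatness.* Let $|1-\zeta|\le\eta/3$. Then $|f|\le6^{-s}(2/5)^K\le2^{-\kappa/2}$, so $|(1-f)^r-1|\le2r\,2^{-\kappa/2}$. Moreover $|(1+\zeta)/2|^r\le e^{\sqrt r/6}\le2^{\kappa/2}$. Since $((1+\zeta)/2)^r\Phi=(1-f)^r$, (6) bounds the total error by $(2r+3\sqrt r)2^{-\kappa/2}\le\delta$. ∎

### C. The Marginals

**Theorem IV.1.** Let $1\le r\le a/60$ and $M>a$. There is a game $p$ with a slide of length $r$, fair at all levels above $a/2$, such that

$$d_\infty(p)\le Ce^{-ca/\sqrt r}$$

for every $\hat\mu_0$ supported in $\{a,\dots,M-1\}$. □

*Proof.* Put $k=a/\sqrt r$, so that $k\le a\le k^2$. We may assume that $k$ exceeds an absolute constant. Take $s=\lfloor a/(10r)\rfloor\ge6$. Then $\kappa\ge k/12$, so

$$\delta\le5k^22^{-k/24}\le1/4,\qquad n=(4s+1)r\le a/2.$$

Propositions IV.2 and IV.1 provide the game.

Let $|w|<1$. Subtracting the fair case from (5) gives

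$$E_a-E_a^\circ=\frac{z\zeta^{a-1}(1-\zeta)(1-B)}{(1-\zeta^aB)(1-\zeta^a)},$$

$$E_0-E_0^\circ=\frac{z^{a-1}(1-\zeta)\big[(L-1)(1-\zeta^a)+\zeta^a(B-1)\big]}{(1-\zeta^aB)(1-\zeta^a)}.$$

Each factor in the denominators has modulus at least $1-|\zeta|\ge|1-\zeta|/\sqrt2$, by (3). Hence

$$|E_a-E_a^\circ|+|E_0-E_0^\circ|\le\frac{4|\zeta|^{a-1}|B-1|}{|1-\zeta|}+2|z|^{a-1}|L-1|.\tag{7}$$

Suppose first that $|1-\zeta|\le\eta/4$. Both $\zeta$ and $1/\zeta$ lie in the disc $|1-\xi|\le\eta/3$. There $|A|\ge3/4$, and Schwarz's lemma gives $|A(\xi)-A(1)|\le6\delta|\xi-1|/\eta$. So (7) is at most $C\delta/\eta$.

Suppose next that $|1-\zeta|>\eta/4$. By (3), $|\zeta|\le1-\eta/6$ and $|A(\zeta)|\ge|z|^r/2$. Thus $|L|\le3|z|^{-r}$, while $|B|\le|\zeta|^{-n}$. So (7) is at most $C|\zeta|^{a/4}/\eta\le Ce^{-k/24}/\eta$.

From any starting point, the fair walk leaves $(0,a)$ in mean time at most $a^2/4$. A fair excursion therefore lasts more than $a^3$ rounds with probability at most $4^{-a}$. By (4), the two laws of the duration and endpoint of an excursion are within total variation

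$$\varepsilon'=Ca^3\sqrt r\,(\delta+e^{-k/24})+4^{-a}.$$

Couple the two games by using identical bets at levels $\ge a$ and an optimal coupling for each excursion. Each fair excursion ends in ruin with probability $1/a$, so the expected number of fair excursions is at most $a$. The coupling fails with probability at most $a\varepsilon'$. Since $a\le k^2$, this is at most $Ce^{-ck}$. ∎

**Remark IV.1.** The same coupling applies to an observer who also sees the initial wealth and every bet placed with at least $a$ tokens. □

**Remark IV.2.** For a common stake, the bridge $P^\star$ of [2] reweights the fair law $Q$ by a function of the record. Given the exact rigged marginals, it is therefore at distance $d_t(p)\le Ce^{-ca/\sqrt r}$ from $Q$. Yet the true law on complete paths is at distance at least $1-a/M-2^{-r}$ from $Q$. Indeed, a fair player is ruined after winning some bet at a level $\le r$ with at least this probability, and in the rigged game this never happens. □

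## V. Optimality of the Exponent

A slide gives $J_L$ an eigenvalue of multiplicity at least $r$ at zero. We show that the ruin times detect such an accumulation, whatever the other odds are.

**Theorem V.1.** Let $40\le r<a<M$, $\hat\mu_0=\delta_a$ and $t\ge10^4a\sqrt r$. Every game with a slide of length $r$ satisfies

$$\Big(\sum_{\tau\le t}\big|\nu^{\rm ruin}(\tau)-\nu^{\circ\,\rm ruin}(\tau)\big|^2\Big)^{1/2}\ge e^{-120a/\sqrt r}.\qquad\square$$

*Proof.* Suppose not. Put $\eta=r^{-1/2}$, $k=a\eta\ge\sqrt a$ and $y=a/r>1$. Let $G$ and $G^\circ$ be the ruin generating functions.

*Step 1: closeness on a small disc.* Let $\rho=1-\eta$ and $z=(\rho+u)/(1+\rho u)$, with $|u|\le1/3$. Direct computation gives

$$\frac{|1-\zeta|}{1-|\zeta|}=\frac{|1-u^2|}{1-|u|^2}\le\frac54,\qquad1-|\zeta|\ge\frac\eta2,\qquad|1-z|\le2\eta.$$

Therefore

$$1-|w|^2=\frac{2(1-|\zeta|)^2-|1-\zeta|^2}{|1+\zeta|^2}\ge\frac{\eta^2}{40}.$$

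Applying Cauchy–Schwarz to the terms with $\tau\le t$, we get

$$|G-G^\circ|\le7\sqrt r\,e^{-120k}+2e^{-t\eta^2/80}\le8\sqrt r\,e^{-120k}.$$

On the other hand, $G^\circ=z^a(1-\zeta^{M-a})/(1-\zeta^M)$. By (3), $|1-\zeta^M|\le\sqrt2(1-|\zeta|^M)$, so

$$|G^\circ|\ge\frac{|z|^a(M-a)}{\sqrt2\,M}\ge\frac{e^{-4k}}{\sqrt2\,(a+1)}.$$

Since $12\sqrt a\,(a+1)\le e^{2\sqrt a}$ for $a>40$, we conclude that

$$|G/G^\circ-1|\le e^{-114k}\quad\text{for }|u|\le1/3.\tag{8}$$

In particular, $q_1\cdots q_a>0$.

*Step 2: continuation.* For a polynomial $F$, define

$$\Delta(F)=\operatorname{tr}F(J)-\operatorname{tr}F(J_R)-\operatorname{tr}F(J^\circ)+\operatorname{tr}F(J_R^\circ).$$

Let $T_j$ be the Chebyshev polynomials. For $\sigma\in[-1,1]$,

$$\lambda-\sigma=\frac{1-2\sigma z+z^2}{2z},\qquad-\log(1-2\sigma z+z^2)=\sum_{j\ge1}\frac{2T_j(\sigma)}jz^j.$$

By (2), $\Lambda=\log(G/G^\circ)$ is therefore analytic in $|z|<1$ and real on $(-1,1)$. Its $j$th coefficient is $2\Delta(T_j)/j$ for $j\ge1$.

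Next, write

$$G=q_1\cdots q_a\,\frac{[(\lambda-J)^{-1}]_{aa}}{D_L(\lambda)}.$$

For $\operatorname{Im}\lambda>0$, this is a positive constant times $a$ factors with arguments in $(-\pi,0)$. Each factor is positive for real $\lambda>1$. The same holds for $G^\circ$, so $|\operatorname{Im}\Lambda|\le\pi a$ throughout the disc.

It follows that $g=\Lambda/(\Lambda+2\pi ia)$ is analytic and bounded by $1$. By (8), $|g|\le e^{-114k}$ for $|u|\le1/3$. If $|z|\le1/2$, then

$$1-|u|^2=\frac{(1-\rho^2)(1-|z|^2)}{|1-\rho z|^2}\ge\frac\eta3,$$

so $\log(1/|u|)\ge\eta/6$. Hadamard's three-circles theorem in the variable $u$ yields $|g|\le e^{-114k\eta/7}\le e^{-16y}$ for these $z$. Thus $|\Lambda|\le4\pi ae^{-16y}$ on $|z|\le1/2$, and Cauchy's estimate gives

$$|\Delta(T_j)|\le2\pi a\,j\,2^je^{-16y}.\tag{9}$$

*Step 3: counting eigenvalues at zero.* Let $\ell=\lceil4y\rceil\le5y$, and take the Fejér kernel

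$$F(\cos\theta)=\frac{\sin^2\ell(\theta-\frac\pi2)}{\ell^2\sin^2(\theta-\frac\pi2)}=\frac1\ell+\frac2\ell\sum_{j=1}^{\ell-1}(-1)^j\Big(1-\frac j\ell\Big)\cos2j\theta.$$

Since $\Delta(1)=0$, (9) implies

$$|\Delta(F)|\le8\pi a\ell\,4^\ell e^{-16y}\le40\pi r\,y^2e^{-9y}<r/8.\tag{10}$$

We have $0\le F\le1$ on $[-1,1]$ and $F(0)=1$. Bernstein's inequality $\|h'\|_1\le n\|h\|_1$, for trigonometric polynomials $h$ of degree $n$, shows that the total variation of $F$ on $[-1,1]$ is at most $2\pi$. The eigenvalues of $J_L\oplus J_R$ interlace those of $J$. Hence, in every game,

$$|\operatorname{tr}F(J)-\operatorname{tr}F(J_R)-\operatorname{tr}F(J_L)|\le1+2\pi.$$

The slide makes the first $r$ rows of $J_L$ vanish, so $\operatorname{tr}F(J_L)\ge r$. For the fair game, comparing a Riemann sum with its integral gives

$$\operatorname{tr}F(J_L^\circ)=\sum_{i=1}^{a-1}F\Big(\cos\frac{i\pi}a\Big)\le\frac a\ell+2\pi\le\frac r4+2\pi.$$

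Therefore $\Delta(F)\ge3r/4-2-6\pi\ge r/8$, which contradicts (10). ∎

We can now solve Problem II.1 for slides.

**Theorem V.2.** Let $40\le r\le a/60$, $M>a$, $\hat\mu_0=\delta_a$ and $t\ge10^4a\sqrt r$. For the class of games with a slide of length $r$, the number $N$ in Problem II.1 satisfies

$$c\,e^{ca/\sqrt r}\le N\le13\,e^{240a/\sqrt r}.\qquad\square$$

*Proof.* The lower bound follows from (1) and Theorem IV.1. For the upper bound, declare foul play when the empirical ruin marginal is at Euclidean distance at least $\frac12e^{-120a/\sqrt r}$ from the fair one. The empirical marginal has mean squared error at most $1/N$. By Theorem V.1 and Markov's inequality, each error probability is at most $4e^{240a/\sqrt r}/N$. ∎

## VI. General Riggings and General Initial Wealth

### A. Certifying Fairness

Part (i) below is essentially the non-uniqueness in the three-spectra theorem [5], translated to games.

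**Theorem VI.1.** Let $\hat\mu_0=\delta_a$ with $0<a<M$.

1. If $\gcd(a,M)>1$, some game with $p_x\in\{0,1\}$ for some $x$ has $d_\infty(p)=0$.
2. If $\gcd(a,M)=1$, every game satisfies $d_{2M}(p)\ge C^{-M}\max_x|p_x-\frac12|$.
3. For every $a$, some game with $p_1=0$ or $p_{M-1}=1$ has $d_\infty(p)\le Ce^{-cM}$. □

*Proof.* (i) The Schur complement formula gives

$$\frac D{D_LD_R}=\lambda-\int\frac{d(\omega_L+\omega_R)(\sigma)}{\lambda-\sigma}.$$

Here $\omega_L$ is $J(a-1,a)^2$ times the spectral measure of $J_L$ at level $a-1$, and $\omega_R$ is defined likewise. In the fair game, both measures have atoms at $\pm\cos(\pi/\gcd(a,M))$. Move a fraction $\theta\in(0,1)$ of these atoms from $\omega_L$ to $\omega_R$.

A symmetric probability measure with $j$ atoms is the spectral measure of a $j\times j$ Jacobi matrix with zero diagonal and positive off-diagonal entries. We thus obtain a new $J$ with the same $D_L,D_R,D$.

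For $s,s'>0$, the vector $\psi=(I-J)^{-1}(se_1+s'e_{M-1})$ is positive. Then $\Pi(x,x')=J(x,x')\psi(x')/\psi(x)$ defines a game, with $q_1=s/\psi(1)$ and $p_{M-1}=s'/\psi(M-1)$. Its winning probability is $s'[(I-J)^{-1}]_{a,M-1}/\psi(a)$, which we make equal to $a/M$. By (2), its marginals are then those of the fair game.

Let $\theta\to1$ along a sequence for which the games converge. The marginals are preserved in the limit. The limiting $\omega_L$ has fewer than $a-1$ atoms, which forces some $p_x$ to be $0$ or $1$.

(ii) Let $\varepsilon=d_{2M}(p)$, and write $\approx$ for equality up to $C^M\varepsilon$. We may assume $\varepsilon\le C_1^{-M}$ for a large constant $C_1$, since otherwise the claim is trivial.

Let $\theta_j=j\pi/M$ for $0<j<M$. By coprimality, $|\sin a\theta_j|\ge2/M$. Let $h_x$ be the polynomial of degree less than $M-1$ with

$$h_x(\cos\theta_j)=\frac{\sin x\theta_j}{\sin a\theta_j}.$$

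Then $e_a^\intercal h_x(\Pi^\circ)=e_x^\intercal$. By the discrete sine transform, the coefficients of $h_x$ in the Chebyshev polynomials of the second kind are at most $M$ in modulus. Its monomial coefficients therefore have $\ell^1$ norm at most $6^M$. Put $\xi_x=e_a^\intercal h_x(\Pi)$.

Write $b=q_1e_1$ and $Q_y=q_1\cdots q_y$. We have $\nu^{\rm ruin}(j+1)=e_a^\intercal\Pi^jb$, and the recursion for $D_y$ gives $D_{y-1}(\Pi)b=Q_ye_y$. The polynomial $D_{y-1}$ is monic, with coefficients of $\ell^1$ norm at most $2^M$. Consequently,

$$Q_y\,\xi_x(y)=e_a^\intercal(h_xD_{y-1})(\Pi)\,b\approx e_x^\intercal D_{y-1}(\Pi^\circ)\,b^\circ=\begin{cases}0,&y<x,\\2^{-x},&y=x.\end{cases}$$

Since $|\xi_x(x)|\le6^M$, every $Q_x$ is at least $C^{-M}$. Hence $\xi_x(y)\approx0$ for $y<x$. The winning times give the same for $y>x$.

Finally, $e_a^\intercal\Pi^j\mathbb 1=\Pr(T>j)$, so $\sum_y\xi_x(y)\approx1$. Thus $\xi_x(x)\approx1$, $Q_x\approx2^{-x}$, and $q_x=Q_x/Q_{x-1}\approx1/2$.

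(iii) By symmetry assume $a\ge M/2$. For $M\ge120$, apply Theorem IV.1 with $r=1$. Smaller $M$ are absorbed in $C$. ∎

Fix $\delta\in(0,1/2]$ and $t\ge2M$, and consider the class of games with $\max_x|p_x-\frac12|\ge\delta$. If $\gcd(a,M)>1$, no test exists. If $\gcd(a,M)=1$, then $N=\exp(\Theta(M))$. The lower bound follows from (1) and (iii). The upper bound follows from (ii), by comparing the empirical law of the records over $[1,2M]$ with the fair one.

### B. Arbitrary Initial Distributions

The example in [2] has uniform initial wealth. The next result covers this case. It compares two rigged games with each other.

**Theorem VI.2.** For every $M\ge2$ and every $\hat\mu_0$, there is a game $p\in[\frac13,\frac23]^{M-1}$, with $p_x\in\{\frac13,\frac23\}$ for some $x$, such that

$$d_\infty(p,\,1-p)\le Ce^{-cM}.\qquad\square$$

*Proof.* We may assume that $M$ is large. Let $m=\lfloor M/2\rfloor$ and $K=\lfloor(m-1)/6\rfloor\ge M/20$.

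For $\beta$ on the boundary of $[-1,1]^m$, give the edge $(x-1,x)$ conductance $c_x=1$ for odd $x$ and $c_x=2^{\beta_{x/2}}$ for even $x$. Set $p_x=c_{x+1}/(c_x+c_{x+1})$. This game has odds in the stated range, with an endpoint attained, and $-\beta$ gives the game $1-p$.

For each of the two exits, let $H(\lambda)$ be the difference of the generating functions of the games $\beta$ and $-\beta$. List the coefficients of $w,\dots,w^K$ in $H$, and the derivatives of $H$ of order less than $K$ at $\lambda=\pm1$. This defines an odd continuous map from an $(m-1)$-sphere to $\mathbb R^{6K}$. By the Borsuk–Ulam theorem it vanishes at some $\beta$, which we now fix.

Let $D_\pm$ be the characteristic polynomials of the two games. Their zeros are symmetric about $0$. Together with (2) at $w=1$ and stake $M-1$, this gives

$$3^{-M}\le D_\pm(1)\le|D_\pm(\lambda)|\le2^M\quad\text{on }|\lambda|=1.$$

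The polynomial $HD_+D_-$ has degree less than $2M$ and is at most $2\cdot4^M$ on the unit circle. It is therefore at most $2\cdot16^M$ on $|\lambda|\le2$. By Schwarz's lemma,

$$|H(\lambda)|\le2\cdot144^M|\lambda\mp1|^K\le2^{1-M}\quad\text{for }|\lambda|=1,\ |\lambda\mp1|\le288^{-20}.$$

The rest of the unit circle corresponds to $|z|\le\rho$ for an absolute constant $\rho<1$. Each $\Pi$ is similar to its $J$ through a diagonal matrix of condition number at most $2$. So $|H|\le C/\operatorname{dist}(\lambda,[-1,1])$, which is at most an absolute constant on $|z|=\sqrt\rho$. Since $H$ vanishes to order $K$ at $z=0$, it is at most $C\rho^{K/2}$ on $|z|\le\rho$.

By the maximum principle, $|H|\le Ce^{-cM}$ for $|w|<1$. The commute time identity bounds the mean of $T$, from any start, by $2\sum c_x\sum c_x^{-1}\le8M^2$. Hence $\Pr(T>16M^3)\le2^{-M}$, and (4) completes the proof. ∎

## VII. Examples

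### A. An Invisible Slide

Take $M=4$, $a=2$ and $p=(0,\frac34,\frac13)$. In two rounds a player is ruined with probability $\frac14$, wins with probability $\frac14$, and otherwise returns to level $2$. The fair game does exactly the same. Thus Theorem V.1 needs some lower bound on $r$.

### B. A House with a Clock

Let $r\le a-2$ and $\hat\mu_0=\delta_a$. Take as prior the game that has a slide of length $r$ and is otherwise fair. A player can alternate between $a$ and $a-1$ for any number of steps before heading to an exit. Every record that is possible in the fair game is therefore possible under this prior.

The bridge of [2] from this prior to the fair marginals is then a time-varying Markov game. It keeps the slide and matches the fair marginals exactly. So time-invariance cannot be dropped from Theorem V.1.

## VIII. Concluding Remarks

In the settings treated here, the failure to see foul play lies in the data, and no refinement of the estimator in [2] can remove it. For slides, we have found the exponent of the required population up to a constant factor.

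Three questions remain open. We have not determined the best constant in the exponent. For slides longer than $a/60$ we prove only the bound of Theorem V.1. Finally, for uniform initial wealth, Theorem VI.2 shows that a rigging can be confused with its opposite, but we do not know whether a substantial rigging can be made exponentially close to the fair game itself.
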